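# Simulating Parametric Comparisons, and Why Parametric Assumptions Save Only a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every matrix of pairwise comparison probabilities has a *parametric twin*: the unique Bradley–Terry–Luce (or Thurstone) matrix with the same Borda scores. We ask whether one can draw comparisons from the twin when only the original matrix can be queried. For $n$ items, the twin is defined by $n$ coupled nonlinear equations in all of the unknown probabilities. We show that, when its parameters are bounded, an exact draw nevertheless costs a constant expected number of comparisons, independent of $n$. Hence any algorithm designed for a parametric model can be run on nonparametric data at constant overhead. Heckel, Shah, Ramchandran and Wainwright proved that parametric assumptions save at most logarithmic factors in active ranking. For smooth models, our result replaces those factors by a constant, on every instance and for arbitrary inference tasks. We also show that the best constant tends to exactly four for weak signals, and that our smoothness condition is nearly necessary.

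## 1 Introduction

Methods for learning from noisy comparisons between $n$ items often assume that item $i$ beats item $j$ with probability $M_{ij}=\Phi(w_i-w_j)$, for a known function $\Phi$ and unknown parameters $w$. The Bradley–Terry–Luce (BTL) and Thurstone models have this form. Real comparisons need not, so it matters how much efficiency is lost by giving up the assumption.

Heckel, Shah, Ramchandran and Wainwright [HSRW16] studied this question for active ranking by Borda scores, with probabilities bounded away from zero and one. They compared an upper bound for an assumption-free algorithm with a lower bound for parametric algorithms. At fixed confidence, the two bounds differ by a factor of order at most $\log n\cdot\log\log(1/\Delta)$, where $\Delta$ is the smallest relevant score gap. To argue that parametric instances are as hard as any, they also showed that every comparison matrix shares its scores with a parametric matrix. We call that matrix its *twin*.

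In their work the twin only needs to exist. We ask whether it can be sampled. If so, a parametric algorithm could be fed data that satisfy its assumption exactly, whatever the real data are. Estimating the twin does not achieve this. It takes a number of comparisons that grows with $n$, and it leaves a bias that can reverse items with close scores.

We make two contributions. The first is a procedure that returns an exact draw from any requested entry of the twin, using a constant expected number of real comparisons. It needs no preprocessing and keeps no state between requests. A parametric matrix is its own twin. The procedure therefore turns every parametric ranking algorithm into an assumption-free one whose cost, on the same parametric instance, is larger by at most a constant factor. The argument never determines the sample complexity of the task, so it applies equally to approximate ranking, estimation and confidence sets.

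The second contribution concerns the size of the constant. As the range of the parameters shrinks, both the optimal cost of simulation and the largest possible gain from a parametric assumption converge to four. As the range grows, both are polynomial in the inverse of the smallest comparison probability for the BTL and Thurstone models. Our procedure needs slightly more than two derivatives of $\Phi$, and we prove that no such procedure exists unless $\Phi'$ is Lipschitz.

**Related work:** The comparison in [HSRW16] was extended to approximate ranking, again up to logarithmic factors, in [HSRW18]. Sharp or nearly sharp bounds for particular tasks under the BTL model appear in [CLM18, RLS19]. Removing logarithms by matching upper and lower bounds is delicate; even for finding the best Gaussian arm, it was achieved only recently [AKL26, YZZ26]. Known reductions run ordinary bandit algorithms on comparison data [AKJ14, JKDN15]. We know of no earlier reduction that removes a parametric assumption while leaving parametric instances unchanged. Our goal resembles that of sampling correctors [CGR18]. It differs from perfect sampling of an item from BTL comparisons [FKT22], where the model is assumed to hold.

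Our procedure is a Bernoulli factory [KO94, NP05]. We use the linear factory of Huber [Hub16] and the connection between smoothness and simulation cost developed in [NP05, HNP11]. Races between coins, as in [DHKN17], already produce BTL comparisons with the correct ordering. However, they alter the parameters even when the data are BTL, so they cannot compare algorithms on the same instance. Cohen and Roghani [CR26] use recursive factories to sample the $T$th iterate of an optimization method at cost $2^{O(T)}$, whereas we need the limit of an iteration. Exact sampling by a subcritical recursion appears in [AJ22], and the preprint [Pre26] obtains perfect samplers by expanding analytic contractions around computable approximations. Our construction uses both ideas, in a setting where the expansion point can itself only be sampled.

**Organization:** Section 2 defines twins and the simulation problem. Section 3 presents the algorithm and its guarantees, and Section 4 studies the optimal constant. Section 5 contains the proofs, and Section 6 discusses what remains open.

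## 2 Problem formulation and background

### 2.1 Comparisons, scores and rankings

A *comparison matrix* is a matrix $M\in(0,1)^{n\times n}$ with $M_{ij}+M_{ji}=1$. An algorithm adaptively chooses pairs $(i,j)$ and observes independent outcomes, in which $i$ wins with probability $M_{ij}$. We write $Q(\mathcal A)$ for the number of comparisons made by an algorithm $\mathcal A$. Computation and private randomness are free.

The score of item $i$ is $\tau_i=\frac1{n-1}\sum_{j\ne i}M_{ij}$. It is convenient to use the increasing affine transform
$$s_i=\frac1n\sum_{k=1}^nM_{ik}=\frac{(n-1)\tau_i+1/2}{n}.$$
A coin with heads probability $s_i$ costs at most one comparison: draw $k$ uniformly and compare $i$ with $k$, using a fair coin if $k=i$. We call this the *score coin* of $i$.

Let $\mathcal C_m$ be the set of comparison matrices with distinct scores and all entries at least $m$. The ranking problem is to split the items, in score order, into groups of prescribed sizes. An algorithm is *uniformly $\delta$-accurate* over a class if it succeeds with probability at least $1-\delta$ on every member with distinct scores.

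### 2.2 Parametric models and twins

A *link* is a continuously differentiable distribution function $\Phi$ with $\Phi(-t)=1-\Phi(t)$ and $\phi:=\Phi'>0$. For $\alpha\in(0,1]$, it is *$\alpha$-smooth* if $\Phi''$ exists and is locally $\alpha$-Hölder. The logistic (BTL) and Gaussian (Thurstone) links are $1$-smooth. Let $\mathcal C_{\rm PAR}$ be the set of matrices $P[w]$ with entries $\Phi(w_i-w_j)$, where $w\in\mathbb R^n$. The scores of $P[w]$ are ordered as the entries of $w$.

**Proposition 1.** *Fix a link $\Phi$.*

*(a) For every comparison matrix $M$, there is a unique $w(M)$ with $\sum_iw_i(M)=0$ such that the twin $P(M):=P[w(M)]$ has the same scores as $M$. The map $M\mapsto w(M)$ is continuously differentiable.*

*(b) If all entries of $M$ are at least $m>0$, then $\|w(M)\|_\infty\le2\lceil1/m\rceil\,\Phi^{-1}(1-m/2)$.*

Existence is known from [Joe88, HSRW16], and part (b) is analogous to a bound for degree sequences in [CDS11]. For the BTL link, $w(M)$ is the population maximum likelihood fit under uniformly chosen pairs.

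Theorem 2(b) of [HSRW16] also asserts that the twin of a matrix in $\mathcal C_m$ stays in $\mathcal C_m$. This part needs correction. Take $n=3$ and $M_{12}=M_{13}=M_{23}=1-m$ with $m<1/2$. The twin has $P_{13}>P_{12}$, and these two entries average to $1-m$, so $P_{31}<m$. Proposition 1(b) is a substitute that remains uniform in $n$.

Define
$$\mathcal D_B=\{M:\ \|w(M)\|_\infty\le B\}.$$
This class constrains only the scores, and imposes no parametric form or transitivity. By Proposition 1(b), it contains $\mathcal C_m$ for some $B$ depending only on $m$ and $\Phi$.

### 2.3 The simulation problem

A *simulator* receives a pair $(i,j)$, makes comparisons under $M$, and declares a winner. It is *exact on $\mathcal D_B$* if it declares $i$ the winner with probability $P(M)_{ij}$, for all pairs and all $M\in\mathcal D_B$. Its *cost* is its expected number of comparisons. Each call uses fresh comparisons and fresh randomness.

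## 3 Simulating the parametric twin

Fix an $\alpha$-smooth link and numbers $0<B<b$. Let $\mathcal I=[-2b-2,2b+2]$, and write $[\cdot]_\alpha$ for the $\alpha$-Hölder constant. Choose $\kappa\ge2$ such that
$$b\le\kappa,\qquad b-B\ge\kappa^{-1},\qquad\text{and, on }\mathcal I,\quad \kappa^{-1}\le\phi\le\kappa,\quad|\Phi''|\le\kappa,\quad[\Phi'']_\alpha\le\kappa. \tag{1}$$

### 3.1 Twin simulation (TS) algorithm

We want the simulator to behave well even when $M\notin\mathcal D_B$, so we add a penalty to the equations defining the twin. Put $\gamma=1/(2\kappa)$ and $\rho(t)=\operatorname{sign}(t)\,\kappa^3(|t|-B)_+^3$. For $z\in[-b,b]^N$, define
$$F^N_i(z)=\frac1N\sum_{k=1}^N\Phi(z_i-z_k)+\rho(z_i)+\frac\gamma N\sum_{k=1}^Nz_k. \tag{2}$$
Lemma 3 below shows that $F^N(z)=y$ has a unique solution for every $y\in[0,1]^N$. Let $\tilde w$ solve $F^n(\tilde w)=s$.

The algorithm has two ingredients:

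- A pilot estimate of $\tilde w_i$ from a constant number of items. Its expectation $x_i$ is close to $\tilde w_i$.
- A random sign whose expectation is exactly the scaled bias $u^*_i=(\tilde w_i-x_i)/\varepsilon$, where $\varepsilon$ is a small constant.

Expanding (2) around $x$ gives an equation of the form
$$u^*=r-\varepsilon J^{-1}R(u^*), \tag{3}$$
where the vector $r$, the matrix $J$ and the remainder map $R$ are determined by $x$ and $s$. The unknown $u^*$ enters the right side with the small factor $\varepsilon$, so sampling that side rarely requires a recursive call. None of $x$, $r$, $J$ or $u^*$ is ever computed. Section 5.1 specifies the constants $N,\varepsilon,\theta$ and the subroutines.

**Algorithm 1 (Twin simulation).**

- **Pilot$(i)$.** Set $k_1=i$ and draw $k_2,\dots,k_N$ independently and uniformly from $[n]$. For each $p\in[N]$, let $\hat s_p$ be the average of $N$ score coins of $k_p$. Solve $F^N(z)=\hat s$ and return $z_1$.
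- **Correct$(i)$.** Draw $Z\in\{\pm\frac12\}$ with mean $r_i$. With probability $1-2\theta$, set $Y=Z$. Otherwise, use recursive calls to Correct to draw $Z'\in\{\pm\theta\}$ for the $i$th coordinate of $\varepsilon J^{-1}R(u^*)$, and set $Y=Z-Z'/(2\theta)$. Return a random sign with mean $Y$.
- **Compare$(i,j)$.** Use Pilot$(\cdot)+\varepsilon\,$Correct$(\cdot)$ as unbiased estimates of $\tilde w_i$ and $\tilde w_j$. Apply Lemmas 2 and 1 to flip a coin with probability $\Phi(\tilde w_i-\tilde w_j)$.

### 3.2 Guarantees of the TS algorithm

**Theorem 1.** *There are a universal constant $c$ and a constant $c_\alpha$ depending only on $\alpha$ such that the following hold under (1), for every $n\ge2$ and every comparison matrix $M$.*

*(a) On input $(i,j)$, the TS algorithm declares $i$ the winner with probability exactly $\Phi(\tilde w_i-\tilde w_j)$. Its cost is at most $C:=c_\alpha\kappa^c$.*

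*(b) The vector $\tilde w$ lies in $[-b,b]^n$ and is ordered as the scores of $M$. If $M\in\mathcal D_B$, then $\tilde w=w(M)$, so the algorithm is exact on $\mathcal D_B$.*

An entry of the twin generally depends on all $n$ scores, but the algorithm involves only a constant expected number of items. It also accesses the data only through score coins. On a bounded parametric instance, a learner who chooses one item and never sees its random opponent can therefore imitate a learner who chooses both items.

### 3.3 Removing the parametric assumption from an algorithm

For any algorithm $\mathcal A$, let $\mathcal A^\sharp$ run $\mathcal A$ and answer its requests with the TS algorithm.

**Corollary 1.** *(a) For every $M\in\mathcal D_B$, the output of $\mathcal A^\sharp$ under $M$ has the same law as the output of $\mathcal A$ under $P(M)$, and*
$$\mathbb E_M\,Q(\mathcal A^\sharp)\le C\,\mathbb E_{P(M)}\,Q(\mathcal A).$$

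*(b) If a ranking algorithm $\mathcal A$ is uniformly $\delta$-accurate over $\mathcal C_{\rm PAR}\cap\mathcal C_{\Phi(-2b)}$, then $\mathcal A^\sharp$ is uniformly $\delta$-accurate over all comparison matrices. Moreover,*
$$\mathbb E_M\,Q(\mathcal A^\sharp)\le C\,\mathbb E_M\,Q(\mathcal A)\qquad\text{for every }M\in\mathcal C_{\rm PAR}\cap\mathcal C_{\Phi(-B)}.$$

For example, consider any BTL or Thurstone algorithm that is accurate on the parametric matrices in $\mathcal C_{1/8}$. Part (b) gives an algorithm that is accurate without assumptions, and whose cost is within a universal factor of the original on each parametric matrix in $\mathcal C_{3/8}$. The factor does not depend on $n$, $\delta$, the gaps or the group sizes. The conclusion holds even if $\mathcal A$ was tuned to the instance.

Part (a) is not restricted to ranking. For instance, confidence sets for BTL parameters become confidence sets for the best BTL fit of any $M\in\mathcal D_B$, with the same finite-sample coverage.

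## 4 How much parametric assumptions help

We now compare parametric and nonparametric algorithms under the same bound $B$.

- Let $K(B)$ be the infimum of the numbers $K$ such that, for every $n$, some simulator is exact and has cost at most $K$ on $\mathcal D_B$.
- Let $G(B)$ be the infimum of the numbers $G$ with the following property. For every ranking problem, every $\delta$, and every $\mathcal A$ that is uniformly $\delta$-accurate over $\mathcal C_{\rm PAR}\cap\mathcal D_B$, some $\mathcal A'$ is uniformly $\delta$-accurate over $\mathcal D_B$ and satisfies $\mathbb E_MQ(\mathcal A')\le G\,\mathbb E_MQ(\mathcal A)$ for all $M\in\mathcal C_{\rm PAR}\cap\mathcal D_B$ with distinct scores.

Thus $G(B)$ is the largest gain that the parametric assumption can bring.

**Theorem 2.** *(a) For every $\alpha$-smooth link and every $B>0$,*
$$\sup_{0\le t\le B}\frac{16\,\phi(0)^2\,\Phi(t)\Phi(-t)}{\phi(t)^2}\ \le\ G(B)\ \le\ K(B)\ <\ \infty .$$

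*(b) For every $\alpha$-smooth link, as $B\to0$,*
$$4\le G(B)\le K(B)\le4+O(B^\alpha).$$

*(c) Let $\Phi$ be any link. If, for some $n\ge3$, a simulator is exact and has bounded cost on $\mathcal D_B$, then $\phi$ is Lipschitz on $[-B,B]$.*

For the BTL link, part (a) and Theorem 1 with $b=B+1$ give
$$2+2\cosh B\le G(B)\le K(B)\le e^{O(B+1)}.$$
For the Thurstone link, the corresponding bounds are $16\Phi(B)\Phi(-B)e^{B^2}$ and $e^{O(B^2+1)}$. The smallest probability in $\mathcal C_{\rm PAR}\cap\mathcal D_B$ is $M_{\min}=\Phi(-2B)$. In both models, therefore, $G(B)$ and $K(B)$ equal $M_{\min}^{-\Theta(1)}$ as $B\to\infty$.

The number four has a simple source. To separate two close items, a parametric algorithm can compare them with each other. An assumption-free algorithm must measure each against the other items. This doubles the number of quantities to estimate and also doubles the variance of the estimated difference. Part (b) says that, for weak signals, no parametric algorithm gains more than this.

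## 5 Proofs

Throughout, $c$ denotes universal constants and $c_\alpha$ denotes constants depending only on $\alpha$. Their values may change between occurrences. All norms are supremum norms or the corresponding operator norms.

### 5.1 Proof of Theorem 1

We first state the auxiliary lemmas and deduce the theorem. The lemmas are proved afterwards.

An *$a$-sampler* for an unknown number $y$ is a procedure that halts almost surely and returns $\pm a$ with mean $y$, independently on each call. We call the known number $a$ its *amplitude*. Any unbiased estimate with values in $[-a,a]$ becomes an $a$-sampler after random rounding. Consequently:

- amplitudes can be increased freely;
- amplitudes add under sums and multiply under products of independent calls;
- an average over $k\in[n]$ is sampled by first drawing $k$ uniformly.

If a procedure makes at most $q$ calls in expectation, each of expected cost at most $q'$ given the past, then the calls cost at most $qq'$ in expectation. We use these facts without further comment.

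**Lemma 1.** *Suppose that $y$ has an $a$-sampler and $y\in[y_0+\eta,\,y_1-\eta]$, where $-a\le y_0<y_1\le a$ and $\eta>0$ are known. Then a coin with probability $(y-y_0)/(y_1-y_0)$ can be flipped using at most $361a^2/\eta^2$ calls in expectation. In particular, if $|y|\le a'/2$ for a known $a'\le a$, then $y$ has an $a'$-sampler using at most $c(a/a')^2$ calls in expectation.*

The next lemma is a two-variable form of the fact that smooth functions can be simulated in finite expected time [HNP11]. We need a separate count of the calls to each variable.

**Lemma 2.** *Let $a_1,a_2\ge1$, and let $\psi$ be continuous on $[-a_1,a_1]\times[-a_2,a_2]$ with $|\psi|\le H$. Suppose that, for $\nu=1,2$, the derivative $\partial_\nu^2\psi$ is $\alpha$-Hölder in the $\nu$th variable with constant $H$. Given $a_\nu$-samplers for $y_\nu$, there is a $c_\alpha H$-sampler for $\psi(y_1,y_2)$ that calls the $\nu$th sampler at most $c_\alpha a_\nu^2$ times in expectation.*

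**Lemma 3.** *For every $N\ge1$ and $y\in[0,1]^N$, the equation $F^N(z)=y$ has a unique solution in $[-b,b]^N$, and this solution is ordered as $y$. For all $z,z'\in[-b,b]^N$,*
$$\gamma\|z-z'\|\le\|F^N(z)-F^N(z')\|. \tag{4}$$

If $M\in\mathcal D_B$, the last two terms of (2) vanish at $w(M)$, so $F^n(w(M))=s$. Thus Lemma 3 proves part (b) of the theorem.

For part (a), let $\varepsilon\in(0,1/2]$, to be fixed below. Call a quantity *polynomial* if it is at most $c_\alpha(\kappa/\varepsilon)^c$, and call a sampler polynomial if its amplitude and cost are.

**Lemma 4.** *For a polynomial choice of $N$, the expectations $x_i=\mathbb E\,\mathrm{Pilot}(i)$ satisfy $x\in[-b,b]^n$ and $\|x-\tilde w\|\le\varepsilon/8$.*

Pilot uses at most $N^2$ comparisons, so each $x_i$ has a $b$-sampler of polynomial cost.

**Expansion around the pilot.** Choose $L$ with $2\le L\le c\kappa^c$ that bounds $|f|,|f'|,|f''|$ and $[f'']_\alpha$ on $\mathcal I$, for both $f=\Phi$ and $f=\rho$. For $|t|\le2b+1$ and $|v|\le2$, put
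$$D_f(t)=\frac{f(t+\varepsilon)-f(t)}\varepsilon,\qquad R_f(t,v)=\frac{f(t+\varepsilon v)-f(t)-\varepsilon vD_f(t)}{\varepsilon^2}.$$
We use a difference quotient because $f'$ need not be smooth enough for Lemma 2. For $u\in[-1,1]^n$, define
$$(Ju)_i=\frac1n\sum_kD_\Phi(x_i-x_k)(u_i-u_k)+D_\rho(x_i)u_i+\frac\gamma n\sum_ku_k,$$
$$R_i(u)=\frac1n\sum_kR_\Phi(x_i-x_k,\,u_i-u_k)+R_\rho(x_i,u_i).$$
The vector $u^*=(\tilde w-x)/\varepsilon$ has $\|u^*\|\le1/8$, and these definitions give the identity
$$s=F^n(x+\varepsilon u^*)=F^n(x)+\varepsilon Ju^*+\varepsilon^2R(u^*). \tag{5}$$

**Lemma 5.** *The matrix $J$ is invertible, with $\|J^{-1}\|\le1/\gamma$. Given $a$-samplers for the coordinates of a vector $y$, each coordinate of $J^{-1}y$ has a $(2a/\gamma)$-sampler. It makes at most one call to the given samplers and has polynomial additional cost.*

**Lemma 6.** *On $[-1,1]^n$, the map $R$ is bounded by $6L$ and is $9L$-Lipschitz. There is a constant $c_1\ge1$, depending only on $\alpha$, with the following property. Given $1$-samplers for the coordinates of any $u\in[-1,1]^n$, each $R_i(u)$ has a $c_1L$-sampler. It makes at most $c_1$ calls to the given samplers in expectation and has polynomial additional cost.*

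The essential point is that $c_1$ does not depend on $\varepsilon$. We can therefore set
$$\varepsilon=\frac{\gamma}{L\max\{48,\,8c_1^2\}},\qquad\theta=\frac{2c_1L\varepsilon}\gamma\le\frac1{4c_1}. \tag{6}$$
With this choice, every polynomial quantity is at most $c_\alpha\kappa^c$.

**The fixed point.** Let $r=J^{-1}(s-F^n(x))/\varepsilon$ and $T(u)=r-\varepsilon J^{-1}R(u)$. By (5), $u^*=T(u^*)$, which is equation (3). Lemmas 5 and 6 give $\|\varepsilon J^{-1}R(u)\|\le6L\varepsilon/\gamma\le1/8$ on $[-1,1]^n$. Since $\|u^*\|\le1/8$, it follows that $\|r\|\le1/4$. Hence $T$ maps $[-1,1]^n$ into itself. Its Lipschitz constant is at most $9L\varepsilon/\gamma<1/2$, so $T^d(0)\to u^*$ as $d\to\infty$.

Score coins, Pilot and Lemma 2 give a polynomial sampler for each coordinate of $s-F^n(x)$. Lemma 5 then gives one for $r_i$. Since $|r_i|\le1/4$, Lemma 1 turns it into a $\frac12$-sampler of polynomial cost. This supplies $Z$ in Correct.

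Suppose now that the recursive calls in Correct$(i)$ are answered by $1$-samplers for some $u\in[-1,1]^n$. Lemmas 5 and 6 supply a $\theta$-sampler $Z'$ for $\varepsilon(J^{-1}R(u))_i$. Then $|Y|\le1$ and $\mathbb EY=T(u)_i$. The expected number of recursive calls is at most $2\theta c_1\le1/2$. The remaining cost is at most a polynomial quantity $K_0$. Both bounds hold for every $u$.

**The recursion.** Let $U^{(0)}_i$ be a fair sign. Let $U^{(d+1)}_i$ be Correct$(i)$ with its recursive calls answered by the procedures $U^{(d)}_k$. By induction, $U^{(d)}_i$ is a $1$-sampler for $T^d(0)_i$ of cost at most $2K_0$, and it calls the procedures $U^{(0)}_k$ at most $2^{-d}$ times in expectation.

Run the untruncated recursion with the same randomness. It agrees with $U_i^{(d)}$ unless the latter calls some $U_k^{(0)}$, which has probability at most $2^{-d}$. Hence it halts almost surely, and its mean is $\lim_dT^d(0)_i=u^*_i$. By monotone convergence over the events that depth $d$ is not reached, its cost is at most $2K_0$.

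**The comparison.** We now have a $(2b+1)$-sampler of polynomial cost for
$$\tilde w_i-\tilde w_j=x_i-x_j+\varepsilon(u^*_i-u^*_j).$$
Lemma 2 gives a polynomial sampler for $\Phi(\tilde w_i-\tilde w_j)$. By (1), this number is at distance at least $\Phi(-2b)\ge2/\kappa$ from both $0$ and $1$. Lemma 1 with $[y_0,y_1]=[0,1]$ yields the required coin at polynomial cost. This proves part (a). ∎

#### 5.1.1 Proof of Lemma 1

We use Huber's theorem [Hub16]. Given $\lambda>1$, $\zeta\in(0,1)$, and a coin of unknown probability $p$ with $\lambda p\le1-\zeta$, a $\lambda p$-coin can be flipped using at most $9.5\lambda/\zeta$ flips in expectation. The case $\lambda=1$ is trivial.

Let $p,p_0,p_1$ be the images of $y,y_0,y_1$ under $t\mapsto(t+a)/(2a)$, and let $\eta'=\eta/(2a)$. The sampler is a $p$-coin. Multiply its probability by $1/p_1$, swap heads and tails, multiply by $p_1/(p_1-p_0)$, and swap again. The result has probability $(p-p_0)/(p_1-p_0)$. The two multiplications have slack $\eta'/p_1$ and $\eta'/(p_1-p_0)$, so each uses at most $9.5/\eta'$ flips. The total is at most $(9.5/\eta')^2=361a^2/\eta^2$. For the last claim, take $y_1=-y_0=a'$ and $\eta=a'/2$. ∎

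#### 5.1.2 Proof of Lemma 2

We begin with a polynomial $p$ of degree at most $d$ on $[-1,1]$. Let $\bar Y$ be the average of $4d^2$ independent signs with mean $y$, and put $\mathcal Bp(y)=\mathbb E\,p(\bar Y)$. The Bernstein operator $\mathcal B$ preserves the polynomials of degree at most $d$.

Let $\omega(y)=1-y^2$. The second derivative of $\vartheta\mapsto p(\cos\vartheta)$ equals $\omega(y)p''(y)-yp'(y)$ at $y=\cos\vartheta$. Bernstein's inequality bounds this by $d^2\|p\|$, and Markov's inequality gives $\|p'\|\le d^2\|p\|$. Hence $\|\omega p''\|\le2d^2\|p\|$.

For $|y|<1$ and $\xi$ between $y$ and $t\in[-1,1]$, concavity gives $|t-y|\,\omega(\xi)\ge|t-\xi|\,\omega(y)$. Taylor's formula with integral remainder then yields
$$|p(t)-p(y)-p'(y)(t-y)|\le\|\omega p''\|\,(t-y)^2/\omega(y).$$
Since $\operatorname{Var}\bar Y=\omega(y)/(4d^2)$, we obtain $\|\mathcal Bp-p\|\le\|p\|/2$. So $\mathcal B$ has an inverse of norm at most $2$ on these polynomials.

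Apply this inverse in each variable, after rescaling. A polynomial $p$ of degrees $(d_1,d_2)$ on our rectangle then has an unbiased estimate bounded by $4\|p\|$, which uses $4d_\nu^2$ calls to the $\nu$th sampler.

Next we use the linear form of Jackson's theorem [DL93, Ch. 7]. For $d\ge4$, there are linear maps $\mathcal J_d$ from $C[-1,1]$ to polynomials of degree at most $d$, with $\|\mathcal J_d\|\le c$ and $\|f-\mathcal J_df\|\le c\,d^{-2-\alpha}[f'']_\alpha$. For $\ell\ge0$, apply these maps in both rescaled variables, with $d_\nu=\lceil a_\nu\rceil2^{\ell+2}$. The resulting polynomial $p_\ell$ satisfies
$$\|\psi-p_\ell\|\le cH\sum_{\nu=1,2}(a_\nu/d_\nu)^{2+\alpha}\le cH2^{-\ell(2+\alpha)}.$$
With $p_{-1}=0$, we have $\psi=\sum_{\ell\ge0}(p_\ell-p_{\ell-1})$, and the $\ell$th term has norm at most $cH2^{-\ell(2+\alpha)}$.

As in [RG15], draw a single level $\ell$ with probability $\pi_\ell\propto2^{-\ell(2+\alpha)}$. Estimate the $\ell$th term as above and divide by $\pi_\ell$. The result is unbiased and bounded by $cH$. The expected number of calls to the $\nu$th sampler is at most $c\sum_\ell\pi_\ell\,a_\nu^24^\ell\le c_\alpha a_\nu^2$. ∎

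#### 5.1.3 Proof of Lemma 3

On the cube, the Jacobian of $F^N$ has off-diagonal entries $(\gamma-\phi(z_i-z_k))/N\le0$ and row sums $\rho'(z_i)+\gamma\ge\gamma$. Let $\Lambda>\gamma$ bound its diagonal entries, and put $S(z)=z-(F^N(z)-y)/\Lambda$. The Jacobian of $S$ is nonnegative, with row sums at most $1-\gamma/\Lambda$. So $S$ is monotone and is a contraction with that factor.

Since $\rho(b)\ge1$, we have $F^N_i(b,\dots,b)\ge1$ and $F^N_i(-b,\dots,-b)\le0$. By monotonicity, $S$ maps the cube into itself, and hence has a unique fixed point. Inequality (4) follows from
$$\|z-z'\|\le\|S(z)-S(z')\|+\|F^N(z)-F^N(z')\|/\Lambda.$$
Finally, for fixed $z$, the numbers $F_i^N(z)$ are the values of one strictly increasing function at the points $z_i$. This gives the ordering. ∎

#### 5.1.4 Proof of Lemma 4

Compare the solution $z$ found by Pilot$(i)$ with the vector $z'_p=\tilde w_{k_p}$. Let $\chi_p(k)=\Phi(\tilde w_{k_p}-\tilde w_k)+\gamma\tilde w_k$, which takes values in an interval of length at most $2$. Since $F^n(\tilde w)=s$,
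$$F^N_p(z')-s_{k_p}=\frac1N\sum_{q=1}^N\Big(\chi_p(k_q)-\frac1n\sum_{k=1}^n\chi_p(k)\Big).$$
Given $k_p$, the terms with $q\notin\{1,p\}$ are independent and centered. The other terms contribute at most $4/N$. Apply Hoeffding's inequality to this sum and to $\hat s_p-s_{k_p}$, and take a union bound over $p$. For $N\ge2$, this gives $\mathbb E\|F^N(z')-\hat s\|\le c\sqrt{(\log N)/N}$. By (4),
$$|x_i-\tilde w_i|\le\mathbb E\|z-z'\|\le c\gamma^{-1}\sqrt{(\log N)/N}.$$
Taking $N=\lceil(c/(\gamma\varepsilon))^3\rceil$ with $c$ large makes this at most $\varepsilon/8$. Also $|x_i|\le b$, because $|z_1|\le b$. ∎

#### 5.1.5 Proof of Lemma 5

We use the von Neumann–Ulam method of inverting a matrix by a random walk [FL50]. Write
$$(Ju)_i=\frac1n\sum_kg_{ik}(u_i-u_k)+h_iu_i,$$
where $g_{ik}=D_\Phi(x_i-x_k)-\gamma\in[\gamma,L]$ and $h_i=D_\rho(x_i)+\gamma\in[\gamma,2L]$. Lemma 2, with $H=2L/\varepsilon$, gives polynomial samplers for these numbers. Lemma 1, with $[y_0,y_1]=[0,4L]$ and $\eta=\gamma/2$, then gives coins of polynomial cost with probabilities $g_{ik}/(4L)$ and $(h_i-\gamma/2)/(4L)$.

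A walk at state $i$ chooses one of three actions uniformly:

1. with probability $\gamma/(8L)$, stop and report $i$;
2. with probability $(h_i-\gamma/2)/(4L)$, stop and report nothing;
3. draw $k$ uniformly, and move to $k$ with probability $g_{ik}/(4L)$.

If the chosen action does not occur, the walk stays at $i$.

The substochastic transition matrix is $W=I-J/(12L)$, with row sums at most $1-\gamma/(12L)$. Hence $J^{-1}=(12L)^{-1}\sum_{t\ge0}W^t$ has norm at most $1/\gamma$, and the walk takes at most $12L/\gamma$ steps in expectation. Started at $i$, it reports $k$ with probability
$$\frac\gamma{24L}\sum_{t\ge0}(W^t)_{ik}=\frac\gamma2(J^{-1})_{ik}.$$
Return $2/\gamma$ times a sample for $y_k$ if $k$ is reported, and zero otherwise. ∎

#### 5.1.6 Proof of Lemma 6

Taylor's theorem gives $|R_f|\le L(v^2+|v|)/2\le3L$. By the mean value theorem, $|\partial_vR_f|=|f'(t+\varepsilon v)-D_f(t)|/\varepsilon\le3L$. These two bounds imply the first claim.

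For the sampler, rescale the first argument and put $\psi(y,v)=R_f(\varepsilon y,v)$. Then
$$\partial_v^2\psi=f''(\varepsilon y+\varepsilon v),\qquad\partial_y^2\psi=f''(\varepsilon y+\varepsilon v)-f''(\varepsilon y)-v\big(f''(\varepsilon y+\varepsilon)-f''(\varepsilon y)\big).$$
These are $\alpha$-Hölder in $v$ and in $y$, respectively, with constant at most $6L$. Apply Lemma 2 with $H=6L$, $a_1=(2b+1)/\varepsilon$ and $a_2=2$. It gives a $c_\alpha L$-sampler for $R_f(t,v)$ that makes, in expectation, polynomially many calls for $t$ and at most $c_\alpha$ calls for $v$.

To sample $R_i(u)$, draw $k$ uniformly and add samples for $R_\Phi(x_i-x_k,u_i-u_k)$ and $R_\rho(x_i,u_i)$. The calls for $t$ use only Pilot. ∎

### 5.2 Proof of Corollary 1

By Theorem 1, the answers received by $\mathcal A$ are independent comparisons under $P[\tilde w]$, each of expected cost at most $C$ given the past. For $M\in\mathcal D_B$ we have $P[\tilde w]=P(M)$, which proves (a).

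For any $M$ with distinct scores, $P[\tilde w]$ lies in $\mathcal C_{\rm PAR}\cap\mathcal C_{\Phi(-2b)}$ and has the same ranking as $M$. This proves accuracy in (b). A parametric $M\in\mathcal C_{\Phi(-B)}$ has $|w_i-w_j|\le B$ for all pairs, so it lies in $\mathcal D_B$. It is its own twin, and (a) gives the cost bound. ∎

### 5.3 Proof of Theorem 2(a)

Theorem 1 gives $K(B)<\infty$. The twin of any $M\in\mathcal D_B$ lies in $\mathcal C_{\rm PAR}\cap\mathcal D_B$ and has the same ranking. Composing an algorithm with an exact simulator therefore shows that $G(B)\le K(B)$.

For the lower bound, consider finding the top item. Fix $t\in(0,B)$, $n\ge4$, and distinct $v_3,\dots,v_n\in[0,t/n]$. For small $\Delta>0$, let $v_1=t+\Delta/2$, $v_2=t-\Delta/2$ and $M=P[v]$. Then $M\in\mathcal D_B$.

**A parametric algorithm.** Compare each pair repeatedly. Stop after $q$ comparisons if the empirical win rate differs from $1/2$ by more than $\sqrt{\log(2n^2q^2/\delta)/(2q)}$. Output the item that wins all its tests, if there is one. By Hoeffding's inequality and a union bound, this algorithm $\mathcal A$ is uniformly $\delta$-accurate over $\mathcal C_{\rm PAR}$.

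Let $g=|M_{ij}-1/2|$ and fix $\zeta\in(0,1)$. As $\delta\to0$, the threshold is below $(1-\zeta)g$ for all $q\ge(1+o(1))\log(1/\delta)/(2(1-\zeta)^2g^2)$. The test continues past such a $q$ with probability at most $e^{-2q\zeta^2g^2}$. Summing over $q$ and letting $\zeta\to0$ gives
$$\limsup_{\delta\to0}\frac{\mathbb E_MQ(\mathcal A)}{\log(1/\delta)}\le\sum_{i<j}\frac1{2(M_{ij}-1/2)^2}. \tag{7}$$
As $\Delta\to0$, only the term for $(1,2)$ is unbounded. Hence $\Delta^2$ times the right side tends to $1/(2\phi(0)^2)$.

**A nonparametric lower bound.** Put $\beta=(n-1)(\tau_1-\tau_2)/(2(n-3))$. Obtain $M'$ from $M$ by setting $M'_{1k}=M_{1k}-\beta$ and $M'_{2k}=M_{2k}+\beta$ for $k\ge3$, and adjusting the complementary entries. The scores of items $3,\dots,n$ do not change, and
$$\tau_1'-\tau_2'=-(\tau_1-\tau_2)/(n-3)<0.$$
For small $\Delta$, the matrix $M'$ has distinct scores and top item $2$. It lies in $\mathcal D_B$, because $t<B$ and $w(\cdot)$ is continuous.

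Let $\mathrm{kl}$ denote the binary relative entropy, and let $Q_{ij}$ count the comparisons of the pair $(i,j)$. The change of measure inequality [KCG16, Lemma 1] states that
$$\sum_{i<j}\mathbb E_M[Q_{ij}]\,\mathrm{kl}(M_{ij},M'_{ij})\ge\mathrm{kl}\big(\mathbb P_M(\mathcal E),\mathbb P_{M'}(\mathcal E)\big)$$
for every event $\mathcal E$ determined at an almost surely finite stopping time. Take $\mathcal E$ to be the event that item $1$ is output. Any $\mathcal A'$ that is uniformly $\delta$-accurate over $\mathcal D_B$ then satisfies
$$\liminf_{\delta\to0}\frac{\mathbb E_MQ(\mathcal A')}{\log(1/\delta)}\ge\frac1{\max_{i<j}\mathrm{kl}(M_{ij},M'_{ij})}. \tag{8}$$
As $\Delta\to0$,
$$\frac\beta\Delta\to\frac{2\phi(0)+\sum_{k\ge3}\phi(t-v_k)}{2(n-3)},$$
which tends to $\phi(t)/2$ as $n\to\infty$. Also $\mathrm{kl}(p,p\pm\beta)\sim\beta^2/(2p(1-p))$. So $\Delta^2$ times the right side of (8) tends to $8\Phi(t)\Phi(-t)/\phi(t)^2$, when first $\Delta\to0$ and then $n\to\infty$. Dividing (8) by (7) proves the bound for $t\in(0,B)$. The endpoints follow by continuity. ∎

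### 5.4 Proof of Theorem 2(b)

The lower bound is part (a) with $t=0$. For the upper bound, we combine a cheap approximate draw with a rarely used correction, a device also used in [PN26]. Let $B\le1$ be small and $M\in\mathcal D_B$, and write $w=w(M)$ and $P=P(M)$. Implied constants depend only on $\Phi$ and $\alpha$.

Flip the score coins of $i$ and $j$ until they differ, and declare the item showing heads the winner. Let $y_i=2s_i-1$, which is $O(B)$. This race costs at most $4/(1-y_iy_j)=4+O(B^2)$. Item $i$ wins it with probability
$$V=\frac12+\frac{y_i-y_j}{2(1-y_iy_j)}=\frac12+s_i-s_j+y_iy_j\Big(V-\frac12\Big).$$

Let $e(t)=\Phi(t)-\frac12-\phi(0)t$. Symmetry gives $\Phi''(0)=0$, so $e(t)=O(|t|^{2+\alpha})$ near zero. The score equations read $s_i=\frac12+\phi(0)w_i+\frac1n\sum_ke(w_i-w_k)$. Therefore
$$P_{ij}-V=e(w_i-w_j)-\frac1n\sum_k\big(e(w_i-w_k)-e(w_j-w_k)\big)-y_iy_j\Big(V-\frac12\Big). \tag{9}$$

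The construction of Section 5.1, with $(1,2)$ in place of $(B,b)$, gives a $3$-sampler for each $w_k$ at cost $O(1)$. Lemma 1 turns it into a $2B$-sampler of cost $O(B^{-2})$. Apply Lemma 2 to $y\mapsto e(4By)$ on $[-1,1]$, with $H=O(B^{2+\alpha})$. Each value of $e$ in (9) then has an $O(B^{2+\alpha})$-sampler of cost $O(B^{-2})$.

By Lemma 1, each of $y_i$, $y_j$ and $V-\frac12$ has an $O(B)$-sampler of cost $O(B^{-2})$. So their product has an $O(B^3)$-sampler of that cost. Altogether, $P_{ij}-V$ has a sampler $Z'$ of known amplitude $\sigma=O(B^{2+\alpha})$ and cost $O(B^{-2})$. For small $B$, we have $4\sigma\le1$, and $V-\frac12$ has a $\frac14$-sampler $Z$ of cost $O(1)$.

With probability $1-4\sigma$, run the race. Otherwise declare $i$ the winner with probability $\frac12+Z+Z'/(4\sigma)\in[0,1]$. Item $i$ wins with probability
$$(1-4\sigma)V+4\sigma V+(P_{ij}-V)=P_{ij}.$$
The cost is at most $4+O(B^2)+O(\sigma B^{-2})=4+O(B^\alpha)$. ∎

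### 5.5 Proof of Theorem 2(c)

Let the cost be at most $K$. For $|t|\le B$, the matrix $M^t=P[(t,0,\dots,0)]$ has $\|w(M^t)\|<B$. Choose a small open box $\mathcal U\subset\mathcal D_B$ around it, in the coordinates $(M_{ij})_{i<j}$, on which all entries are at least some $m>0$. Put $f(M)=P(M)_{23}$.

Let $f_q(M)$ be the probability that the simulator, on input $(2,3)$, halts within $q$ comparisons and declares item $2$ the winner. Call this event $\mathcal E_q$. Then $f_q$ is a polynomial, and $f_q\to f$ pointwise on $\mathcal U$.

Fix a direction $E$. Let $\xi_\ell$ be the derivative, in direction $E$, of the log-probability of the $\ell$th outcome. Each outcome probability is affine in $M$, so
$$\partial_E^2f_q=\mathbb E\Big[\mathbf 1_{\mathcal E_q}\Big(\big(\textstyle\sum_\ell\xi_\ell\big)^2-\sum_\ell\xi_\ell^2\Big)\Big],$$
where the sums run over the comparisons made up to time $q$. The $\xi_\ell$ are martingale differences bounded by $\|E\|/m$. Thus
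$$|\partial_E^2f_q|\le\mathbb E\sum_\ell\xi_\ell^2\le K\|E\|^2/m^2.$$
The Hessians of the $f_q$ are therefore uniformly bounded on $\mathcal U$. Since $f$ is continuously differentiable, passing to the limit in mixed second differences shows that $\nabla f$ is locally Lipschitz there.

Now differentiate the score equations at $M^t$ with respect to $M_{23}$. The derivative $\dot w$ solves $\mathcal L\dot w=e_2-e_3$, where $e_2,e_3$ are coordinate vectors and $\mathcal L$ is the Laplacian with weights $\phi(w_i-w_j)$. The vector $e_2-e_3$ is an eigenvector of $\mathcal L$ with eigenvalue $(n-1)\phi(0)+\phi(t)$. Hence
$$\frac{\partial f}{\partial M_{23}}(M^t)=\frac{2\phi(0)}{(n-1)\phi(0)+\phi(t)}.$$
The map $t\mapsto M^t$ is continuously differentiable, so the left side is locally Lipschitz in $t$. It is also positive, so $\phi$ is locally Lipschitz. Compactness of $[-B,B]$ completes the proof. ∎

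### 5.6 Proof of Proposition 1

(a) Consider $U(w)=\sum_{i<j}\int_0^{w_i-w_j}(\Phi(t)-M_{ij})\,dt$. Each term is strictly convex in $w_i-w_j$ and tends to infinity with $|w_i-w_j|$. So $U$ has a unique critical point on the hyperplane $\sum_iw_i=0$. We have $\partial_iU=\sum_j(\Phi(w_i-w_j)-M_{ij})$, and these derivatives sum to zero. Hence the critical points are exactly the vectors that match the scores. The Hessian is a Laplacian with positive weights, which is invertible on the hyperplane. The implicit function theorem gives continuous differentiability.

(b) Order the items so that $w_1\ge\dots\ge w_n$, and put $a=\Phi^{-1}(1-m/2)$. For $k<n$, summing the score equations over $j>k$ gives
$$\sum_{i\le k<j}\Phi(w_j-w_i)=\sum_{i\le k<j}M_{ji}\ge mk(n-k).$$
Every term on the left is at most $1/2$, and it is at most $m/2$ if $w_j<w_k-a$. So at least a fraction $m$ of the indices $j>k$ have $w_j\ge w_k-a$. That is, some $k'>k$ satisfies $w_{k'}\ge w_k-a$ and $n-k'\le(1-m)(n-k)$.

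Start at $k=1$ and repeat this step at most $\lceil1/m\rceil$ times. We reach an index $k\ge(n+1)/2$ with $w_k\ge w_1-\lceil1/m\rceil a$. Symmetrically, some $l\le(n+1)/2$ has $w_l\le w_n+\lceil1/m\rceil a$. Since $w_l\ge w_k$, we get $w_1-w_n\le2\lceil1/m\rceil a$. The claim follows because $w$ is centered. ∎

## 6 Discussion

For smooth links and bounded parameters, a learner who chooses comparisons can manufacture exactly parametric data at constant cost. Assuming that the data were parametric to begin with therefore saves at most a constant factor, and for weak signals that factor is asymptotically four.

Several questions remain. We have not optimized the exponent in Theorem 1, and the general construction is not intended for practical use. For the BTL link, we do not know whether $K(B)$ has the order $e^B$ of our lower bound. Our costs are bounded in expectation, and transferring fixed-budget error exponents would require tail bounds. Finally, [HSRW16] allows links whose derivative is bounded above and below but is not Lipschitz. Theorem 2(c) rules out exact simulation at bounded cost for continuously differentiable links of this kind, but does not decide whether $G(B)$ is finite for them.
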